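# Generative Circuits with Auxiliary Priors Are Universal, at a Worst-Case Cost Exponential in Union Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative circuits merge pre-trained models by chaining intersections (normalized geometric means) and unions (mixtures). Both gates are averages, so one might expect such circuits to be monotone and stable. We show that renormalization removes both properties.

First, given fixed auxiliary priors, circuits approximate every density operator that is continuous in total variation on a compact set of inputs. For mixtures of at least three disjoint modes, we also determine the number $D$ of union layers that an operator needs. It is the base-two logarithm of an approximate Lipschitz constant, up to an additive logarithmic term and a factor three in accuracy.

Second, we construct a circuit with ten priors and $9D+1$ gates in which a relative error of $O(2^{-D})$ moves 98% of the output mass. This happens although every intermediate density is at most ten times the average prior. No circuit amplifies relative errors in its priors by more than $2^D$. Sampling from our circuit requires $\Omega(4^D)$ prior samples and exact density evaluations, which we match up to a logarithmic factor for all circuits with such a density bound. For explicitly given priors, the sampling problem is PP-hard.

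## 1 Introduction

De Santi, Franke, Hsieh and Krause (2026) describe the merging of flow models through operators on densities. Their algorithm, Reward-Guided Flow Merging (RFM), comes with an asymptotic guarantee for a single operator. They also propose *generative circuits*, which apply intersection and union repeatedly to express formulas such as $(\pi_1\land\pi_2)\lor(\pi_3\land\pi_4)$. Each gate is computed by one run of RFM.

The Boolean analogy suggests that these circuits are limited, because they have no negation. It also suggests that they are stable, because each gate averages its inputs. We therefore ask:

> *Which operators can generative circuits express, and how far can a guarantee for one gate be extended to a circuit?*

**Our approach.** We regard a circuit with fixed weights as a map from priors to densities. If its normalizing constants were frozen, the output at a point would be a monotone function of the inputs at that point. The constants depend on the inputs, however. A union of separately normalized branches can use this dependence to add and negate log-odds. One union layer can thus double a signal, and it cannot do more. This factor two determines both the expressive power and the cost.

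**Our contributions.**

- A universality theorem for circuits with auxiliary priors on compact sets of inputs, with nearly matching depth bounds for every continuous operator on mixtures of $m\ge3$ disjoint modes (Sec. 3).
- An explicit circuit of linear size that amplifies errors by $\Omega(2^D)$, which is optimal up to a constant (Sec. 4).
- An unconditional $\Omega(4^D)$ lower bound on sample and density queries, a nearly matching algorithm under a coverage condition, and PP-hardness for explicit priors (Sec. 5).

## 2 Background and Notation

**Generative circuits.** We identify a flow model with its terminal density. For positive weights $\lambda_i$ summing to one, the intersection and union operators of De Santi et al. (2026) return

$$
\mathcal O_\land(p_1,\dots,p_r)=\frac1Z\prod_i p_i^{\lambda_i},
\qquad
\mathcal O_\lor(p_1,\dots,p_r)=\sum_i\lambda_i p_i,
$$

where $Z$ is the normalizing constant. A *circuit* is a finite directed acyclic graph of such gates, with fixed weights and arbitrary fan-in. It is defined whenever all its constants $Z$ are positive. Its leaves are the *priors*. Each prior is either an input or an *auxiliary prior*, that is, a density that does not depend on the inputs.

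The *size* $S$ is the number of nodes. The *union depth* $D$ is the largest number of unions on a path. Let $\bar p$ be the average of all priors. The circuit is *$R$-covered* on given inputs if the density at every node is at most $R\bar p$. Coverage excludes difficulties caused by regions that the priors rarely visit.

**Relative error.** For densities with the same support, Hilbert's projective metric is

$$
d_H(p,q)=\operatorname*{ess\,sup}\log\frac pq-\operatorname*{ess\,inf}\log\frac pq .
$$

Since both densities integrate to one, $|\log(p/q)|\le d_H(p,q)$ and $\mathrm{TV}(p,q)\le d_H(p,q)$. The distance between two tuples is the largest distance between corresponding components.

> **Lemma 2.1 (A union at most doubles the error).** In the metric $d_H$, intersections are $1$-Lipschitz and unions are $2$-Lipschitz. Hence a circuit is $2^D$-Lipschitz. If every node is computed with an additional error of at most $\eta$, the output error is at most $2^DS\eta$.

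*Proof.* Up to a constant, the log-ratio of two intersections is the weighted average of the input log-ratios. For a union, suppose all input distances are at most $h$. Then all input ratios lie in $[e^{-h},e^h]$, and so does the ratio of the mixtures. The remaining claims follow by induction. For the last one, a node of union depth $t$ whose longest incoming path has $H$ nodes has error at most $2^tH\eta$. ∎

## 3 Universality via Renormalization

We begin with models that differ only in the weights of their modes. Fix densities $\mu_1,\dots,\mu_m$ supported on disjoint sets. Identify a point $x$ of the open simplex $\Delta$ with the mixture $\sum_jx_j\mu_j$. Both gates preserve $\Delta$ and act on the coefficient vectors by the formulas of Sec. 2.

Let $\mathcal K\subset\Delta^n$ be compact and let $\mathcal O:\mathcal K\to\Delta$ be continuous. Define two quantities.

- $D_\varepsilon(\mathcal O)$ is the least union depth of a circuit, with auxiliary priors in $\Delta$, that is within $d_H$-distance $\varepsilon$ of $\mathcal O$ on $\mathcal K$.
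- $L_\varepsilon(\mathcal O)$ is the least $L\ge1$ such that $d_H(\mathcal Ox,\mathcal Oy)\le L\,d_H(x,y)+2\varepsilon$ on $\mathcal K$. It is finite by compactness and uniform continuity.

> **Theorem 3.1 (Union depth and the Lipschitz constant).** For $m\ge3$ and $0<\varepsilon\le1$, every such operator satisfies
> $$
> D_\varepsilon(\mathcal O)\ge\log_2L_\varepsilon(\mathcal O),
> \qquad
> D_{3\varepsilon}(\mathcal O)\le\log_2L_\varepsilon(\mathcal O)+\log_2\frac{nm}{\varepsilon}+9 .
> $$

The lower bound holds for circuits of any size. The upper bound applies to non-monotone operators, such as the negation $\mathcal O(x)_j\propto1/x_j$.

Three modes are necessary. For $m=2$, let $y_i$ be the mass that input $i$ gives to the first mode, and let $\bar y=\sum_i\lambda_iy_i$. In log-odds coordinates, a union has nonnegative partial derivatives with sum $\sum_i\lambda_iy_i(1-y_i)/(\bar y(1-\bar y))\le1$. Every circuit on two modes is therefore monotone and $1$-Lipschitz.

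Universality extends to arbitrary densities. Let $\mathcal D$ be the set of probability densities on $\mathbb R^d$, with the total variation metric.

> **Theorem 3.2 (Intersection and union are universal).** Let $\mathcal K\subset\mathcal D^n$ be compact, let $\mathcal O:\mathcal K\to\mathcal D$ be continuous, and let $\varepsilon>0$. There is a circuit $C$ with finitely many auxiliary priors such that $\mathrm{TV}(C(p),\mathcal O(p))\le\varepsilon$ for all $p\in\mathcal K$.

The theorem covers translation, convolution, the normalized difference $(p-q)_+$, Wasserstein interpolation and reward-guided merging, on any compact family where they are continuous. Auxiliary priors are needed, because without them a circuit returns $p$ whenever all its inputs equal $p$. Neither theorem promises a small circuit.

## 4 Error Amplification via a Three-Wire Circuit

We now show that a small, well-covered circuit attains the factor $2^D$ of Lemma 2.1 up to a constant.

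**Priors.** Let $\mathcal Z$ be a finite set. We work on $\mathcal Z\times\mathbb Z_3$, whose points may be replaced by disjoint unit cubes in Euclidean space. Densities are taken with respect to the uniform law on $\mathcal Z$ times counting measure. Mode $j$ is the density $\mu_j(z,i)=\mathbf 1\{i=j\}$.

For $D\ge9$, set

$$
\tau=\frac1{3D},\qquad \alpha=1-\tau,\qquad s=\frac{\tau}{1100},\qquad \delta=84\cdot2^{-D}.
$$

There are seven auxiliary priors:

$$
q_{k,j}\propto\mu_k+s^{1/\tau}\mu_j\quad(j\ne k),
\qquad q_{\rm out}=\tfrac12(\mu_1+\mu_2).
$$

A function $f:\mathcal Z\to[-1,1]$ specifies the three inputs. For $k\in\mathbb Z_3$, input $k$ is

$$
X^k_0=\frac12\mu_k+\frac{2+f(z)}8\mu_{k+1}+\frac{2-f(z)}8\mu_{k+2}.
$$

**Wiring.** Write $X\land q$ for the intersection with weights $(\alpha,\tau)$, and $\lor$ for the balanced union.

> **The circuit $C_D$.** For $t=0,\dots,D-1$ and $k\in\mathbb Z_3$, compute
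> $$
> X^k_{t+1}=\big(X_t^{k+2}\land q_{k,k+1}\big)\lor\big(X_t^{k+1}\land q_{k,k+2}\big).\tag{1}
> $$
> Return $X^0_D\land q_{\rm out}$.

This circuit has $9D+1$ binary gates and union depth $D$. Let $j_D=1$ for even $D$ and $j_D=2$ for odd $D$.

> **Theorem 4.1 (Optimal amplification).** Suppose $f$ is constant or takes values in $\{-1,1\}$, and let $\theta$ be its mean. Then $C_D$ is $10$-covered.
>
> - If $\theta\ge\delta$, the output gives mass at least $0.99$ to mode $j_D$.
> - If $\theta\le-\delta$, it gives mass at least $0.99$ to mode $3-j_D$.
>
> In particular, $f\equiv\delta$ and $f\equiv-\delta$ give inputs at $d_H$-distance at most $170\cdot2^{-D}$ and outputs at total variation distance at least $0.98$.

This determines, up to a factor of order $S$, how accurately RFM must solve each gate in the worst case. Relative accuracy $\varepsilon2^{-D}/S$ suffices by Lemma 2.1. Conversely, pass each input through a gate that intersects it with itself. An error of $170\cdot2^{-D}$ in these three gates can turn an output that is 99% on a safe mode into one that is 99% on an unsafe mode, even if every later gate is exact.

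The auxiliary priors above have zeros and very small weights. Exponential amplification requires neither.

> **Proposition 4.2 (Bounded density ratios).** For every $\gamma\in(1,2)$, there are a weight $\tau$ and six auxiliary priors in $\Delta$, all independent of $D$, with the following property. The map from the inputs to $X_D^0$ defined by (1) has Lipschitz constant at least $\gamma^D$ on every neighborhood of the inputs given by $f\equiv0$.

## 5 Limits on Guarantees for Generative Circuits

The cost cannot be avoided by replacing gate-by-gate merging with another algorithm. We consider two kinds of access to the priors.

- **Density access.** A query draws a sample from a chosen prior, or returns the exact densities of all priors at a chosen point.
- **Denoiser access with error $\eta$.** A query draws a sample from a chosen prior. In addition, the algorithm may evaluate each prior's denoiser for free, at any point and any positive Gaussian noise level, with adversarial error at most $\eta$.

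The denoiser is the conditional mean of a sample given its noised version. The flow-matching velocity and the score are affine functions of it.

> **Theorem 5.1 (Query lower bound).** There is an absolute constant $c>0$ such that the following holds for all $D\ge9$. Any algorithm that samples within total variation $1/4$ of the output of $C_D$, for all inputs in Theorem 4.1, makes at least $c\,4^D$ queries in the worst case. This holds
>
> 1. with density access, for $\mathcal Z=\{0,1\}^{2D}$;
> 2. with denoiser access with error $510\cdot2^{-D}$, for $|\mathcal Z|=1$ and modes on $[0,1)$, $[1,2)$, $[2,3)$.

For density access, the bound is tight up to a logarithmic factor.

> **Theorem 5.2 (Matching upper bound).** For every $R$-covered circuit and $0<\varepsilon\le1/2$, one can sample within total variation $\varepsilon$ of the output using $O\big(R\,4^D\varepsilon^{-2}\log(S/\varepsilon)\big)$ queries with density access.

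At constant coverage, polynomially many queries therefore suffice in the worst case exactly when $D=O(\log S)$. The obstruction remains when the priors are given explicitly.

> **Theorem 5.3 (Time and model size).** Let $f:\{0,1\}^b\to\{-1,1\}$ be given by a Boolean circuit, and let $D=b+9$. The ten priors of $C_D$ can be evaluated in polynomial time and sampled in expected polynomial time.
>
> 1. If the output can be sampled within total variation $1/4$ in polynomial time for every $f$, then $\mathsf{PP}=\mathsf{BPP}$.
> 2. Regard the description of $f$ as a prompt. If there are merged conditional samplers of polynomial Boolean circuit size with this accuracy on every prompt, then $\mathsf{PP}\subseteq\mathsf{P/poly}$.

The second statement allows unlimited training time.

## 6 Related Work

**Flow merging and composition.** De Santi et al. (2026) introduce generative circuits and demonstrate one with three gates. They do not bound expressive power or error propagation. Du et al. (2023) compose diffusion models and implement negation with a negative exponent, whereas all our weights are positive. Razafindralambo et al. (2026) discuss why averaging scores does not implement a geometric mean. Our results hold even when the gates are exact.

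**Opinion pools and monotone maps.** Union and intersection are the linear and logarithmic opinion pools. The fact that linear pooling does not commute with Bayesian updating is classical (Genest and Zidek, 1986), and it underlies our constructions. Thapa et al. (2026) study how pairwise fusion rules compose along aggregation trees. Monotone homogeneous maps are nonexpansive in Hilbert's metric (Lemmens and Nussbaum, 2012), and Lemma 2.1 is an elementary variant of that fact. What we add is its converse, Theorem 3.1, and the extremal circuit.

**Expressive power.** Martens and Medabalimi (2014) prove depth separations for sum-product networks, whose gates do not renormalize. Calafiore et al. (2020) prove that differences of log-sum-exp networks are universal. We use a similar smoothing of maxima, together with the extension formula of McShane (1934), but must first obtain subtraction and amplification from averaging gates. Bernoulli factories also build non-monotone functions of probabilities by rejection (Mossel and Peres, 2005). They may compare and relabel independent draws, which our gates cannot do directly.

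**Hardness of inference.** Vergari et al. (2021) prove hardness of exact operations on probabilistic circuits. Gupta et al. (2024) prove cryptographic hardness of diffusion posterior sampling, and Xun and Price (2026) prove query lower bounds for sampling one diffusion model. Rainforth et al. (2018) analyze the cost of nested Monte Carlo estimators. Amplifying a small bias by postselection is also the idea behind $\mathsf{PostBQP}=\mathsf{PP}$ (Aaronson, 2005). Our lower bounds concern classical sampling to constant accuracy, with the target at most ten times a density that is easy to sample.

## 7 Conclusion

With auxiliary priors, intersection and union approximate every continuous density operator on compact sets of inputs. The same mechanism limits any general guarantee: in the worst case, each union layer halves the tolerable error and quadruples the number of density queries. Our hard circuits are designed to be unstable, and we make no claim about typical ones. The query bound also leaves open access to *exact* scores at all noise levels.

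## A Proofs for Section 3

### A.1 Arithmetic on Log-Odds

Fix a compact $\mathcal K\subset\Delta^n$. Let $\mathcal A_D$ be the set of uniform $d_H$-limits on $\mathcal K$ of circuits with union depth at most $D$ and auxiliary priors in $\Delta$. Its members are continuous, so their coordinates are bounded away from zero. By Lemma 2.1, intersections of members of $\mathcal A_D$ lie in $\mathcal A_D$, and their unions lie in $\mathcal A_{D+1}$.

The *tilt* of $X$ by a positive vector $w$ is the normalization of $(w_jX_j)_j$. It is the uniform limit, as $\tau\to0$, of the intersection of $X$ with the auxiliary prior proportional to $w^{1/\tau}$, with weights $(1-\tau,\tau)$. Hence $\mathcal A_D$ is closed under tilts.

For $i\ne j$, put $\mathcal S_D^{ij}=\{\log(X_i/X_j):X\in\mathcal A_D\}$.

**Lemma A.1.** Fix a mode $k$. For each $i\ne k$, let $(f_{il})_l$ be a nonempty finite family in $\mathcal S_D^{ik}$. Then some $Y\in\mathcal A_{D+1}$ satisfies $Y_i/Y_k=\sum_le^{f_{il}}$ for all $i\ne k$.

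*Proof.* Take a member of $\mathcal A_D$ that realizes $f_{il}$. Tilt it with weight $1$ on mode $k$, weight $\rho$ on mode $i$, and weight $\rho^2$ elsewhere. As $\rho\to0$, uniformly on $\mathcal K$, its masses are $1+O(\rho)$ on $k$, $\rho e^{f_{il}}+O(\rho^2)$ on $i$, and $O(\rho^2)$ elsewhere.

Let $r$ be the total number of these branches and form their balanced union. Tilt it with weight $1$ on $k$ and $r/\rho$ elsewhere. The resulting ratios are $\sum_le^{f_{il}}+O(\rho)$. Let $\rho\to0$. ∎

**Lemma A.2.** Let $m\ge3$ and $\mathcal S_D=\bigcap_{i\ne j}\mathcal S_D^{ij}$.

1. $\mathcal S_D$ contains the constants. It is closed under negation, addition of constants, and multiplication by numbers in $(0,1]$.
2. If $f_1,\dots,f_r\in\mathcal S_D$, then $f_1+f_2$ and $\log\sum_le^{f_l}$ lie in $\mathcal S_{D+1}$.
3. Every log-ratio $\log(x_i/x_j)$ of an input $x$ lies in $\mathcal S_3$.

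*Proof.* (1) Constants come from auxiliary priors, and shifts come from tilts. Scaling comes from intersection with the uniform vector. Negation follows from $\mathcal S_D^{ji}=-\mathcal S_D^{ij}$.

(2) The log-sum-exp claim is Lemma A.1, with constants on the unused modes. For distinct $i,j,k$, the same lemma realizes $Y_i/Y_k=e^{f}$ and $Y_j/Y_k=e^{-g}$ whenever $f\in\mathcal S_D^{ik}$ and $g\in\mathcal S_D^{kj}$. Therefore

$$
\mathcal S_D^{ik}+\mathcal S_D^{kj}\subseteq\mathcal S_{D+1}^{ij},\tag{2}
$$

which gives the claim about sums.

(3) The function lies in $\mathcal S_0^{ij}$. By (2) with one summand zero, one layer replaces either index by any third index. Every ordered pair is reached in at most three such moves. The longest case is $(i,j)\to(i,k)\to(j,k)\to(j,i)$. ∎

### A.2 Proof of Theorem 3.1

Suppose a circuit of union depth $D$ is within $\varepsilon$ of $\mathcal O$. Lemma 2.1 and the triangle inequality give $L_\varepsilon(\mathcal O)\le2^D$, which is the lower bound. For the upper bound, write $L=L_\varepsilon(\mathcal O)$.

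**Step 1: Lipschitz coordinates.** Taking logarithms modulo constants identifies $\Delta^n$ with a vector space $V$ of dimension $N=n(m-1)$. The input log-ratios are $P=nm(m-1)$ linear functionals $\ell$ on $V$, and $d_H$ is induced by the norm $\|u\|=\max_\ell\ell(u)$.

For $i<m$, let $\phi_i=\log(\mathcal O_i/\mathcal O_m)$ and define

$$
f_i(u)=\varepsilon+\inf_{v\in\mathcal K}\big(\phi_i(v)+L\|u-v\|\big).
$$

This function is $L$-Lipschitz on $V$. By the definition of $L$, it satisfies $|f_i-\phi_i|\le\varepsilon$ on $\mathcal K$.

**Step 2: smoothing.** Put $M=2nm/\varepsilon$, $B=2ML$ and

$$
G_i(u)=\int_V\frac{e^{Mf_i(v)}}{\sum_\ell e^{B\ell(u-v)}}\,dv,
\qquad I=\int_Ve^{-ML\|v\|}\,dv .
$$

The denominator lies between $e^{B\|u-v\|}$ and $Pe^{B\|u-v\|}$. The Lipschitz bound and a rescaling of the integral give

$$
\frac{I}{P\,3^N}\le e^{-Mf_i(u)}G_i(u)\le I .
$$

Moreover, $\log(P3^N)<2nm=M\varepsilon$. So, after subtracting a constant, $M^{-1}\log G_i$ approximates $f_i$ with uniform error strictly below $\varepsilon/2$.

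The integrand is positive and continuous, and it decays exponentially in $v$, uniformly over $u\in\mathcal K$. We may therefore replace $G_i$ by a finite Riemann sum $\widetilde G_i$ and keep this strict bound on $\mathcal K$.

**Step 3: counting layers.** Let $b=\lceil\log_2B\rceil$. We apply Lemma A.2 three times.

- Doubling $b$ times and scaling down gives $B\ell\in\mathcal S_{b+3}$.
- Hence, for each fixed $v$, the function $u\mapsto-\log\sum_\ell e^{B\ell(u-v)}$ lies in $\mathcal S_{b+4}$.
- Hence $M^{-1}\log\widetilde G_i$, shifted by any constant, lies in $\mathcal S_{b+5}$.

Lemma A.1 with $k=m$ now gives $Y\in\mathcal A_{b+6}$ with $\sup_{\mathcal K}|\log(Y_i/Y_m)-\phi_i|<3\varepsilon/2$ for all $i<m$. Thus $\sup_{\mathcal K}d_H(Y,\mathcal O)<3\varepsilon$, and the same holds for a circuit close enough to $Y$. Finally, $b+6\le\log_2(nmL/\varepsilon)+9$. ∎

### A.3 Proof of Theorem 3.2

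We use the $L^1$ norm and assume $\varepsilon<1$. It suffices to obtain error $11\varepsilon$.

**Step 1: reduction to cell masses.** Let $\mu$ be the standard Gaussian density. For a partition $A_1,\dots,A_m$ into $m\ge3$ sets of positive measure, put $\mu_j=\mu(\cdot\mid A_j)$ and $\Pi q=\sum_jq(A_j)\mu_j$.

The maps $\Pi$ are contractions. Along a refining sequence of partitions that generates the Borel sets, they converge pointwise to the identity by martingale convergence. The convergence is therefore uniform on compact sets.

Choose $\eta\le\varepsilon$ such that $\|p-p'\|\le4\eta$ implies $\|\mathcal Op-\mathcal Op'\|\le\varepsilon$ on $\mathcal K$. Choose the partition so that $\Pi$ moves every input density and every output of $\mathcal O$ by at most $\eta$. Take a finite $\eta$-net $(p^l)$ of $\mathcal K$ and weights $\omega_l(p)\propto(2\eta-\|\Pi p-\Pi p^l\|)_+$ summing to one. Define

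$$
\mathcal O'(p)=(1-\varepsilon)\sum_l\omega_l(p)\,\Pi\mathcal O(p^l)+\varepsilon\mu .
$$

This is a continuous $\Delta$-valued function of $\Pi p$. If $\omega_l(p)>0$, then $\|p-p^l\|\le4\eta$. Hence $\|\mathcal O'(p)-\mathcal O(p)\|\le4\varepsilon$.

**Step 2: reading the masses.** For now, allow exact conditioning as a gate. For each input $q$ and each $j<m$, choose $k\notin\{j,j+1\}$. Start from $y=(q+\mu)/2$ and do the following, using balanced unions:

1. Condition on $A_j\cup A_{j+1}$ and take the union with $\mu_k$.
2. Condition on $A_j\cup A_k$ and take the union with $\mu_{j+1}$.
3. Condition on $A_k\cup A_{j+1}$ and take the union with $\mu$.

With $r=y(A_j)/y(A_j\cup A_{j+1})$, the result is

$$
\frac12\cdot\frac{\mu_k+(1+r)\mu_{j+1}}{2+r}+\frac12\mu\ \in\Delta .
$$

It determines $r$, and the values of $r$ for all $j<m$ determine $\Pi q$.

Together, these results form a continuous map $E:\mathcal K\to\Delta^{n(m-1)}$ with $\mathcal O'=\mathcal O''\circ E$ for some map $\mathcal O''$. Since $\mathcal K$ is compact, $\mathcal O''$ is continuous on the compact set $E(\mathcal K)$. Theorem 3.1 approximates it by a circuit within $3\varepsilon$ in $d_H$, hence within $6\varepsilon$ in $L^1$.

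**Step 3: removing conditioning.** Replace conditioning on a set $A$ by intersection with $\mu(\cdot\mid A)$, with weights $(1-\tau,\tau)$. This gate normalizes $y^{1-\tau}\mu^\tau\mathbf 1_A$, a formula that gives exact conditioning at $\tau=0$.

The inequality $|a^\lambda-b^\lambda|\le|a-b|^\lambda$ for $0<\lambda\le1$ and Hölder's inequality yield

$$
\|y^{1-\tau}\mu^\tau-\tilde y^{1-\tau}\mu^\tau\|\le\|y-\tilde y\|^{1-\tau}.
$$

With dominated convergence, this shows that $y^{1-\tau}\mu^\tau$ is jointly continuous in $(\tau,y)\in[0,\frac12]\times\mathcal D$. The same inequalities show that every geometric mean with fixed weights is continuous in its inputs.

At $\tau=0$, all normalizing constants are positive. The whole circuit is therefore defined and continuous in $(\tau,p)$ near $\{0\}\times\mathcal K$. By compactness, a small $\tau>0$ changes its output by at most $\varepsilon$ uniformly on $\mathcal K$. ∎

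## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Step 1: coverage.** On each mode, the density at any node is either zero or varies with $z$ by a factor of at most three. This holds at the leaves. It is preserved by unions and by intersections with auxiliary priors, which do not depend on $z$. Each mode has mass at most one, so every density is at most $3$.

At every point, the three inputs sum to $1$ and the six priors $q_{k,j}$ sum to $2$. Thus $\bar p\ge3/10$, and the circuit is $10$-covered.

**Step 2: an exact recursion.** The construction commutes with cyclic shifts of the modes. So if $X_t^0(z,j)=x_j(z)$, then $X_t^k(z,j)=x_{j-k}(z)$. For $k=0$, the two intersections in (1) are proportional to

$$
(x_1^\alpha,\ s\,x_2^\alpha,\ 0)\qquad\text{and}\qquad(x_2^\alpha,\ 0,\ s\,x_1^\alpha).
$$

Let $(a_t,b_t)$ be $(x_1,x_2)$ for even $t$ and $(x_2,x_1)$ for odd $t$. Writing $\mathbb E$ for the average over $z$, we obtain

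$$
a_{t+1}=\frac s2\cdot\frac{a_t^\alpha}{\mathbb Eb_t^\alpha+s\,\mathbb Ea_t^\alpha},
\qquad
b_{t+1}=\frac s2\cdot\frac{b_t^\alpha}{\mathbb Ea_t^\alpha+s\,\mathbb Eb_t^\alpha}.
$$

Hence $a_t=A_ta_0^{\alpha^t}$ and $b_t=B_tb_0^{\alpha^t}$ for positive numbers $A_t,B_t$. Define

$$
g_t=\log\frac{A_t}{B_t},\qquad
\xi_t=\log\frac{\mathbb Ea_0^{\alpha^{t+1}}}{\mathbb Eb_0^{\alpha^{t+1}}},\qquad
\chi(y)=\log\frac{e^y+s}{1+se^y}.
$$

Then $g_0=0$, $\log(\mathbb Ea_t^\alpha/\mathbb Eb_t^\alpha)=\alpha g_t+\xi_t$, and

$$
g_{t+1}=\alpha g_t+\chi(\alpha g_t+\xi_t).\tag{3}
$$

**Step 3: the initial signal.** Replacing $f$ by $-f$ exchanges $a_t$ and $b_t$, so we may assume $\theta\ge\delta$. For $\beta>0$, the ratio $\mathbb Ea_0^\beta/\mathbb Eb_0^\beta$ equals

$$
\Big(\frac{2+\theta}{2-\theta}\Big)^\beta
\qquad\text{or}\qquad
\frac{3^\beta+1+\theta(3^\beta-1)}{3^\beta+1-\theta(3^\beta-1)},
$$

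for constant and sign-valued $f$ respectively. In both cases $\xi_t\ge0$. Using $\log\frac{1+y}{1-y}\ge2y$ and $\alpha\ge2/3$, we also get $\xi_0\ge\theta/2$.

**Step 4: growth.** The function $\chi$ is increasing and vanishes at zero. For $0\le y\le7$,

$$
\chi'(y)=1-\frac{s}{e^y+s}-\frac{se^y}{1+se^y}\ge1-s(1+e^7)\ge\alpha .
$$

So $\chi(y)\ge\alpha\min(y,7)$ for all $y\ge0$. By (3),

$$
g_1\ge\theta/3,\qquad g_{t+1}\ge(\alpha+\alpha^2)\min(g_t,7).
$$

Now $\alpha+\alpha^2\ge2-1/D$, and Bernoulli's inequality gives $(2-1/D)^{D-1}\ge2^{D-2}$. Therefore $g_D\ge\min(7,\,2^D\theta/12)=7$.

The output is supported on modes $1$ and $2$. Its odds in favor of mode $j_D$ are $e^{\alpha g_D+\xi_D}\ge e^{14/3}>99$.

Finally, $\delta<1/6$, so the inputs for $f\equiv\delta$ and $f\equiv-\delta$ are at distance $2\log\frac{2+\delta}{2-\delta}\le2.02\,\delta\le170\cdot2^{-D}$. ∎

### B.2 Proof of Proposition 4.2

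Take $|\mathcal Z|=1$. Fix small $\tau,s>0$ with $2\alpha/(1+s)>\gamma$. Let $q_{k,j}\propto\mu_k+s^{1/\tau}\mu_j+\sigma^{1/\tau}\mu_l$, where $l$ is the third mode.

Cyclic symmetry still holds, so the state is described by the two coordinates $r=\log(x_1/x_2)$ and $v=\log(\sqrt{x_1x_2}/x_0)$ of wire $0$. The two branches are now proportional to $(x_1^\alpha,sx_2^\alpha,\sigma x_0^\alpha)$ and $(x_2^\alpha,\sigma x_0^\alpha,sx_1^\alpha)$. One layer is thus a map $(r,v)\mapsto(r',v')$ that is smooth in $(r,v,\sigma)$, including at $\sigma=0$. It satisfies $r'(0,v)=0$.

At $\sigma=0$ and $r=0$, we have $v'=\log(s/2)$ and $|\partial_rr'|=2\alpha/(1+s)$, for every $v$. Choose a compact interval $J$ whose interior contains $\log(s/2)$ and the initial value $\log(1/2)$. For small $\sigma>0$, the layer maps $\{0\}\times J$ into itself, and $|\partial_rr'|\ge\gamma$ there.

Since $\partial_vr'=0$ on this segment, the chain rule shows that $D$ layers multiply an infinitesimal initial value of $r$ by at least $\gamma^D$ in absolute value. The inputs for $f\equiv\theta$ are at distance exactly $|r|$ from those for $f\equiv0$. The distance between the outputs is at least the final value of $|r|$. Letting $\theta\to0$ proves the claim. ∎

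## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Density access.** Consider two hypotheses under which the values $f(z)$ are independent signs with mean $2\delta$ or $-2\delta$. The empirical mean has variance at most $4^{-D}\le\delta^2/100$. By Chebyshev's inequality, it has the correct sign and magnitude at least $\delta$ with probability at least $0.99$.

By Theorem 4.1, the mode of the algorithm's sample identifies the hypothesis with probability at least $0.99\cdot0.74>0.7$. The two output laws are therefore at total variation distance at least $0.4$. By Pinsker's inequality, their KL divergence is at least $0.32$.

Each query can be simulated by reading one value of $f$. A value read for the first time contributes KL divergence

$$
2\delta\log\frac{1+2\delta}{1-2\delta}\le9\delta^2,
$$

and a repeated value contributes nothing. By the chain rule for adaptive queries, at least $0.32/(9\delta^2)=\Omega(4^D)$ queries are needed.

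**Denoiser access.** Use the hypotheses $f\equiv\delta$ and $f\equiv-\delta$. Multiplying two densities by the same positive likelihood does not change $d_H$. So corresponding posteriors are within total variation $170\cdot2^{-D}$, at every point and noise level. They are supported on $[0,3]$, so their means differ by at most $510\cdot2^{-D}$.

The oracle may therefore return the denoisers for $f\equiv\delta$ under both hypotheses. Each prior sample contributes KL divergence at most $\frac\delta4\log\frac{2+\delta}{2-\delta}\le\delta^2$. The same testing argument applies. ∎

### C.2 Proof of Theorem 5.2

Let $F_v$ be the density at node $v$ divided by $\bar p$. It takes values in $[0,R]$ and has mean one under $\bar p$.

**Step 1: one batch of samples.** Set $\eta=\varepsilon2^{-D-3}$. Draw $N=\lceil12R\eta^{-2}\log(8S/\varepsilon)\rceil$ points from $\bar p$ and query the densities at each. Write $\widehat{\mathbb E}$ for the empirical mean.

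Chernoff's bound gives $\Pr(|\widehat{\mathbb E}F_v-1|>\eta/2)\le2e^{-N\eta^2/(12R)}$. So, with probability at least $1-\varepsilon/4$, all nodes satisfy $|\log\widehat{\mathbb E}F_v|\le\eta$. Assume this event.

**Step 2: the empirical circuit.** Evaluate the circuit on the leaf functions $F_v$, normalizing every leaf and every intersection to have empirical mean one. This defines functions $\widehat F_v$ with the same supports as $F_v$ and with $\widehat{\mathbb E}\widehat F_v=1$.

Let $h_v$ be the supremum minus the infimum of $\log(\widehat F_v/F_v)$. The number $\widehat{\mathbb E}\widehat F_v/\widehat{\mathbb E}F_v$ is a weighted average of $\widehat F_v/F_v$ and lies in $[e^{-\eta},e^\eta]$. Hence

$$
|\log(\widehat F_v/F_v)|\le h_v+\eta .
$$

At a leaf, $h_v=0$. At a gate with inputs $u$, we have $h_v\le\max_uh_u$ for an intersection and $h_v\le2\max_u(h_u+\eta)$ for a union. By induction, $h_{\rm out}+2\eta\le2^{D+1}\eta=\varepsilon/4$.

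**Step 3: rejection sampling.** Draw a fresh point $x$ from $\bar p$ and accept it with probability $\widehat F_{\rm out}(x)/(2R)$, which is at most one. Each trial succeeds with probability at least $1/(3R)$. An accepted point has a law within total variation $h_{\rm out}\le\varepsilon/4$ of the target.

Stop after $\lceil3R\log(4/\varepsilon)\rceil$ trials, and return an arbitrary point if any step fails. The total error is at most $3\varepsilon/4$, and the number of queries is $O(N)$. ∎

### C.3 Proof of Theorem 5.3

All gate weights and prior coefficients are rational numbers with $O(D\log D)$ bits. Evaluating or sampling a prior needs at most one evaluation of $f$. This proves the claim about the priors.

Deciding whether the mean $\theta$ of a sign-valued Boolean circuit is positive is PP-complete (Gill, 1977), and standard padding ensures $\theta\ne0$. Then $|\theta|\ge2^{-b}\ge\delta$. By Theorem 4.1, the mode of a sample with total variation error $1/4$ reveals the sign of $\theta$ with probability at least $0.74$.

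A polynomial-time sampler therefore gives $\mathsf{PP}\subseteq\mathsf{BPP}$, and the reverse inclusion always holds. Polynomial-size conditional samplers give bounded-error randomized circuits for the same problem. Taking majorities and fixing the random bits (Adleman, 1978) then gives $\mathsf{PP}\subseteq\mathsf{P/poly}$. ∎
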